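# A Bickel–Rosenblatt theorem for hyperbolic deconvolution estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the largest random error of hyperbolic estimators in periodic deconvolution with Gaussian white noise. The kernel is regular-smooth, with Fourier coefficients that decrease in modulus like a product of powers. Two linear estimators are treated: the translation-averaged hyperbolic Meyer projection and the Fourier cut-off on a hyperbolic cross. In every dimension $m\ge2$ their maximal deviation has a Gumbel limit. Its scale and the leading term of its centring solve a variational problem on a simplex. For $m=2$ both have the classical form, and the full centring is found for the Fourier cut-off with an exact power kernel. For $m\ge3$ the centring, which is evaluated to first order only, lies strictly below the union bound, and the scale is no longer its reciprocal.

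## 1. Introduction

Suppose that a real function $f$ on the torus $\mathbb T^m$, $m\ge2$, is observed through

$$dY(x)=g*f(x)\,dx+\varepsilon\,dB(x),\tag{1}$$

where $B$ is a Brownian sheet and the known kernel $g$ has degree of ill-posedness $\nu_i\ge0$ in direction $i$. Wishart [19] estimates $f$ in a hyperbolic Meyer basis, using the resolution vectors $j$ in a simplex $\sum_i(2\nu_i+1)j_i\le\log_2N$, and studies the $\mathscr L^p$-risk for finite $p$. The question asked here is how the *largest* random error over the torus is distributed when all these resolutions are kept. This distribution sets the width of a uniform confidence band.

For estimators with one resolution in each direction the answer is a Gumbel law. The result goes back to Bickel and Rosenblatt [4]. It was obtained for deconvolution in [6], for wavelet projections in [12, 9], and for multivariate inverse regression in [17]. In all these cases the standardised maximum behaves like a maximum of independent normal variables: if it is centred at $b$, it fluctuates on the scale $1/b$.

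A hyperbolic estimator superposes about $(\log N)^{m-1}$ resolutions of comparable variance and very different shapes. The statistical work on such estimators that I know of concerns integrated risks [15, 3, 2, 19]. Bilyk, Neumayer and Ullrich [5] recently proved a strong lower-tail bound for the supremum of Gaussian hyperbolic sums. It has the correct order but does not determine a constant or a limit law.

This paper shows that, for translation-invariant linear hyperbolic estimators and under Assumption A below, the standardised maximal deviation $M_N$ satisfies

$$\sqrt{2\lambda_*\log N}\,(M_N-b_N)\Rightarrow\text{Gumbel},\qquad b_N\sim\kappa\sqrt{2\log N}.$$

Put $H=\sum_i(2\nu_i+1)^{-1}$. The estimator resolves about $N^H$ points, so the classical theory suggests $\lambda_*=\kappa^2=H$. This is correct for $m=2$. For every $m\ge3$ and every $\nu$,

$$\lambda_*<\kappa^2<H.$$

The change comes from the corners of the simplex. Cutting off a corner of relative depth $e$ removes a share of order $e$ of the logarithm of the number of points, but only a share $e^{m-1}$ of the variance.

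The closest probabilistic model is the nonhierarchical generalised random energy model of Bolthausen and Kistler [7, 8]. It has a fixed finite number of components, each with independent values. The quadratic constraints and the second moment argument of Section 6.2 are adapted from [7]. Here the number of components grows and each is a smooth correlated field. The limit law is obtained from a Poisson approximation and a change of measure, without evaluating any exceedance probability sharply.

### 1.1. Outline of the article

Section 2 gives the assumptions and defines the two constants. The estimators are introduced in Section 3 and the results are stated in Section 4. Section 5 lists what remains open. Section 6 contains the proofs, followed by three auxiliary lemmas.

## 2. Preliminaries

### 2.1. Notation

Inequalities between vectors, and the operations $\wedge$ and $\vee$, act componentwise. For a nonnegative vector, $|z|=\sum_iz_i$. Write $\mathbb N=\{0,1,\dots\}$, $\langle k\rangle=(1+k^2)^{1/2}$ and $e_\omega(x)=e^{2\pi i\omega\cdot x}$. The distance from $t\in\mathbb R$ to $\mathbb Z$ is $\|t\|$. Set

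$$a_i=2\nu_i+1,\qquad h_i=1/a_i,\qquad H=|h|,\qquad\ell=\log N.$$

The positive constants $C$ and $c_0$ may change from line to line. Limits are taken as $N\to\infty$ unless stated otherwise.

### 2.2. Convolution type

**Assumption A.** The kernel is real, and the modulus of its Fourier coefficient $g_\omega$ is a nonincreasing function of each $|\omega_i|$. The product $|g_\omega|\prod_i\langle\omega_i\rangle^{\nu_i}$ is bounded away from $0$ and $\infty$ and has a limit as $\min_i|\omega_i|\to\infty$.

This strengthens the regular-smooth condition of [19]. It holds for products of periodised Laplace or gamma densities, and for direct observation, where $\nu=0$.

### 2.3. Hyperbolic wavelets and smoothness

Let $(\phi,\psi)$ be a Meyer pair whose transform $\widehat\phi$ is smooth, nonincreasing in $|t|$, equal to $1$ for $|t|\le1/3$ and equal to $0$ for $|t|\ge2/3$. In one variable, level $j\ge1$ consists of the periodised $\psi_{j,k}$. Level $0$ consists of the periodised $\phi$ and $\psi$. In $m$ variables, level $j\in\mathbb N^m$ consists of the tensor products.

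For $s\in(0,\infty)^m$, let $\mathcal C^s(L)$ be the set of functions whose coefficients at every level $j$ are at most $L2^{-s\cdot j-|j|/2}$ in modulus. It contains a ball of each Besov space $\mathcal B^{s+1/p}_{p,q}$ of [19, Definition 1].

### 2.4. Two constants

Give the simplex $\Delta=\{t\in[0,1]^m:|t|=1\}$ its uniform probability measure. Integrals and $L^2$ norms on $\Delta$ refer to this measure. For $z\in[0,1]^m$ let $\Delta_z=\{t\in\Delta:t\le z\}$ and let $F(z)$ be its measure. Define

$$\lambda_*=\min_{F(z)>0}\frac{h\cdot z}{F(z)},\qquad\Phi(\lambda)=\min_z\{h\cdot z+\lambda(1-F(z))\},\qquad\kappa=\frac14\int_0^\infty\frac{\Phi(\lambda)}{\lambda^{3/2}}\,d\lambda.\tag{2}$$

The minima exist, because $F$ is continuous and $F(z)>0$ forces $|z|>1$.

## 3. Estimation

Let $y_\omega=\int\overline{e_\omega}\,dY$. Both estimators have the form

$$\widehat f_N=\sum_{\omega\in\mathbb Z^m}w_\omega\frac{y_\omega}{g_\omega}e_\omega.\tag{3}$$

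The *Fourier estimator* uses $w_\omega=\mathbb 1\{\prod_i\langle\omega_i\rangle^{a_i}\le N\}$.

The *wavelet estimator* keeps all empirical wavelet coefficients with $a\cdot j\le\log_2N$ and is averaged over all translations of the basis, as in [11]. Its index set is that of [19, (7)], with the cut-off left free. Averaging a projection $P$ over translations gives the multiplier $\|Pe_\omega\|_2^2$, so

$$w_\omega=\sum_{a\cdot j\le\log_2N}\ \prod_iq_{j_i}(\omega_i),\qquad q_0(k)=|\widehat\phi(k/2)|^2,\quad q_j(k)=|\widehat\psi(2^{-j}k)|^2\quad(j\ge1).$$

Here $j\mapsto q_j(k)$ is a probability distribution with distribution function $|\widehat\phi(2^{-j-1}k)|^2$. It increases stochastically with $|k|$ and is supported within distance $2$ of $\log_2\langle k\rangle$. Hence both filters are nonincreasing in each $|\omega_i|$ and satisfy

$$\mathbb 1\Big\{\prod_i\langle\omega_i\rangle^{a_i}\le N/C\Big\}\le w_\omega\le\mathbb 1\Big\{\prod_i\langle\omega_i\rangle^{a_i}\le CN\Big\}.\tag{4}$$

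The standardised maximal deviation is

$$M_N=\frac{\|\widehat f_N-\mathbb E\widehat f_N\|_\infty}{\varepsilon\sigma_N},\qquad\sigma_N^2=\sum_\omega w_\omega^2|g_\omega|^{-2}.\tag{5}$$

Its law does not depend on $f$ or $\varepsilon$.

## 4. Limit results for the hyperbolic estimators

**Theorem 1.** *Let $m\ge2$ and suppose that Assumption A holds. For either estimator, let $b_N$ be the $e^{-1}$-quantile of $M_N$. Then $b_N\sim\kappa\sqrt{2\log N}$ and, for every $t\in\mathbb R$,*

$$\mathbb P\Big(\sqrt{2\lambda_*\log N}\,(M_N-b_N)\le t\Big)\to\exp(-e^{-t}).\tag{6}$$

**Proposition 1.** *The constants in (2) have the following properties.*

1. *If $m=2$, then $\lambda_*=\kappa^2=H$.*
2. *If $m\ge3$, then $\lambda_*<\kappa^2<H$.*
3. *If $m=3$, then*
$$\lambda_*=\frac{H+\sqrt{H^2-\sum_ih_i^2}}2,\qquad\kappa=\frac{2\lambda_*+H}{3\sqrt{\lambda_*}}.$$
4. *If all $h_i$ equal $h_1$, then $\kappa^2\sim h_1\log m$ as $m\to\infty$, whereas $H=h_1m$.*

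For $m=2$ the centring can be written in terms of two constants of Pickands type [16]. Put $S_i(y)=\sum_{k\in\mathbb Z:\,\langle k\rangle^{a_i}\le y}\langle k\rangle^{2\nu_i}$ and

$$\gamma_i(\tau)=\frac1{h_1h_2}\int_0^1(1-\cos2\pi t\tau)\,t^{2\nu_i}S_{3-i}(t^{-a_i})\,dt,\qquad i=1,2.$$

Let $W_1,W_2$ be independent continuous Gaussian processes on $\mathbb R$ with $W_i(0)=0$, mean $-H\gamma_i$, and $\operatorname{Var}(W_i(\tau)-W_i(\tau'))=2H\gamma_i(\tau-\tau')$. Define

$$\mathcal H_i=\mathbb E\big[e^{\max W_i};\ \arg\max W_i\in[0,1]\big].$$

**Theorem 2.** *Let $m=2$ and $|g_\omega|=\langle\omega_1\rangle^{-\nu_1}\langle\omega_2\rangle^{-\nu_2}$. Then $0<\mathcal H_i<\infty$, and (6) holds for the Fourier estimator with*

$$b_N=\sqrt{2H\log N}-\frac{\log(\pi H\log N)-2\log(\mathcal H_1\mathcal H_2)}{2\sqrt{2H\log N}}.$$

**Corollary 1.** *Under Assumption A, use the wavelet estimator and put $\rho=\min_is_i/a_i$. Let $\varepsilon\to0$ and $N\to\infty$ with $\varepsilon N^{\rho+1/2}(\log N)^{-m/2}\to\infty$. For $\alpha\in(0,1)$, the band*

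$$\widehat f_N\pm\varepsilon\sigma_N\Big(b_N-\frac{\log(-\log(1-\alpha))}{\sqrt{2\lambda_*\log N}}\Big)$$

*covers $f$ with probability tending to $1-\alpha$, uniformly over $\mathcal C^s(L)$.*

**Remark 1.** For $m\ge3$, no effective number of independent normal variables reproduces (6). Matching the centring requires $N^{\kappa^2+o(1)}$ variables, while matching the scale requires $N^{\lambda_*+o(1)}$. For direct observation in dimension three,

$$\lambda_*=\tfrac12(3+\sqrt6)\approx2.725,\qquad\kappa^2=4-\tfrac49\sqrt6\approx2.911,\qquad H=3.$$

**Remark 2.** The harmonic sum of [19] is $\gamma_{\nu+1/2}=1/(2H)$. It determines both constants in dimension two. By part 3 of Proposition 1, it determines neither in dimension three.

**Remark 3.** Bands can also be calibrated by simulation, without a limit law [10]. Theorem 1 identifies the size of the simulated critical values and shows that one quantile asymptotically determines all the others. For $m\ge3$, the union-bound value $\sqrt{2H\log N}$ gives coverage tending to one in Corollary 1. The resulting band is too wide by the factor $\sqrt H/\kappa$, which is unbounded in $m$.

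## 5. Conclusions

The Gumbel law survives the passage to hyperbolic smoothing in every dimension, but its classical normalisation survives only in dimension two.

Two questions are left open. First, for $m\ge3$ only the leading term of $b_N$ is determined. The analogy with time-inhomogeneous branching Brownian motion [14] suggests a next term of order $(\log N)^{-1/6}$; this is not proved here. Second, the proof uses linearity and stationarity, so it does not cover thresholding or a wavelet projection without translation averaging.

## 6. Proofs

Sections 6.1–6.4 prove Theorem 1. They use Lemmas 1–3 of Section 6.7. In particular, Lemma 3 supplies a function $\beta$ on $\Delta$, a continuous function $D\ge0$ on $[0,1]^m$, and a point $z^*$. Write $\beta_*=\sqrt{\lambda_*}$. An event has *overwhelming probability* if it fails with probability $O(N^{-A})$ for every $A$.

### 6.1. Reduction to a locally dependent field

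The field $X=\sqrt{2\ell}\,(\widehat f_N-\mathbb E\widehat f_N)/(\varepsilon\sigma_N)$ is stationary and Gaussian. It has variance $2\ell$ and spectral weights $v_\omega=2\ell w_\omega^2|g_\omega|^{-2}/\sigma_N^2$. Consider the $O(\ell^m)$ blocks

$$\Omega_j=\{\omega:2^{j_i}\le|\omega_i|+1<2^{j_i+1}\text{ for all }i\}$$

that meet the support of $w$. Define the direction $d(j)$ of a block by $2^{j_i}=N^{h_id_i(j)}$.

Let $K_j=\sum_{\omega\in\Omega_j}\sqrt{v_\omega}\,e_\omega$. Only the law of $X$ matters, so we may take $X=\sum_jX_j$ with $X_j=K_j*dB_j$ and independent white noises $dB_j$. Put

$$R_j=\{t:\|t_i\|\le\ell^{m+6}2^{-j_i}\text{ for all }i\}.$$

Let $\widetilde X_j=(K_j\mathbb 1_{R_j})*dB_j$ if $|d(j)|\ge1/2$, and $\widetilde X_j=0$ otherwise. Write $\widetilde X=\sum_j\widetilde X_j$, and write $X_J$ and $\widetilde X_J$ for the sums over a set $J$ of blocks. By Lemma 2, $X_J-\widetilde X_J$ has variance at most $C\ell^{-6}$.

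For $z\in[0,1]^m$, let $\Gamma_z$ be the dyadic grid whose $i$th spacing is the largest power of $1/2$ below $\ell^{-2}N^{-h_iz_i}$. It has $N^{h\cdot z+o(1)}$ points and is contained in $\Gamma=\Gamma_{\mathbf 1}$.

Suppose that $d(j)\wedge\mathbf1\le z$ for all $j\in J$. Then $X_J$ has degree at most $CN^{h_iz_i}$ in variable $i$. By Bernstein's inequality, it changes by at most $C\ell^{-2}\|X_J\|_\infty$ between any point and the nearest point of $\Gamma_z$. Taking $z=\mathbf 1$ and a union bound over $\Gamma$ gives, for any $J$ and with overwhelming probability,

$$\|X_J\|_\infty\le\ell^{3/2},\qquad\max_\Gamma|X_J-\widetilde X_J|\le\ell^{-1}.\tag{7}$$

Therefore $M:=\max_\Gamma|\widetilde X|=\sqrt{2\ell}\,M_N+o_P(1)$, and it suffices to study $M$.

### 6.2. Profiles of high points

Fix a small $\eta>0$ and a mesh $\delta$ that is a power of $1/2$, sufficiently small in terms of $\eta$. Constants multiplying $\eta$ below do not depend on $\delta$.

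Round each $d(j)\wedge\mathbf1$, and each point of $\Delta$, up to the lattice $\{\delta,2\delta,\dots,1\}^m$. The points of $\Delta$ that round to $c$ form the *cell* $c$, of measure $p_c$. Let $\widetilde X_c$ be the sum of the $\widetilde X_j$ whose direction rounds to $c$. These fields are independent. By Lemmas 1 and 2, they have variances $2\ell(p_c+o(1))$.

Those with $p_c=0$ are uniformly $o_P(\ell)$ on $\Gamma$. From now on, cells are understood to have $p_c>0$. The *profile* of $x\in\Gamma$ is the step function $\xi_x$ on $\Delta$ that equals $\widetilde X_c(x)/(2\ell p_c)$ on cell $c$. Thus

$$\widetilde X(x)=2\ell\int\xi_x+o_P(\ell)\quad\text{uniformly on }\Gamma.\tag{8}$$

If $A$ is a union of cells, then $2\ell\int_A\xi_x^2$ is $1+o(1)$ times a chi-square variable with a fixed number of degrees of freedom. Hence

$$\mathbb P\Big(\int_A\xi_x^2\ge v\Big)\le N^{-v+o(1)}.\tag{9}$$

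Call $x$ *good* if $\|\xi_x-\beta\|_2<\eta$ or $\|\xi_x+\beta\|_2<\eta$. Let $G$ be the number of good points. Since $\int\beta^2=H$, (9) gives $\mathbb EG\le N^{C\eta}$ for large $N$.

*Constraints.* With probability tending to one,

$$\int_{\Delta_z}\xi_x^2\le h\cdot z+(H+2)\delta\quad\text{for all }x\in\Gamma,\ z\in[0,1]^m.\tag{10}$$

Indeed, for a lattice point $z$, (9) and a union bound give the bound $h\cdot z+\delta$ on $\Gamma_z$. Bernstein's inequality and (7) extend it to $\Gamma$ with an error $o(1)$. Rounding up a general $z$ costs at most $H\delta$.

*Pairs.* Define the *overlap* $z(x,x')$ of two points by

$$z_i(x,x')=\min\Big\{1,\frac{\log(1/\|x_i-x_i'\|)}{h_i\ell}\Big\}.$$

For every nonempty compact $\mathcal K\subset[0,1]^m$ and large $N$,

$$\mathbb E\,\#\{(x,x')\in\Gamma^2:\text{both are good},\ z(x,x')\in\mathcal K\}\le N^{-\min_{\mathcal K}D+C\eta}.\tag{11}$$

To prove this, round the overlap up to a lattice point $z$ and put $z^+=(z+\delta\mathbf 1)\wedge\mathbf1$. The number of pairs giving this $z$ is at most $N^{2H-h\cdot z+H\delta+o(1)}$.

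If $c\not\le z^+$, then $c_i\ge z_i+2\delta$ for some $i$. For every block of $c$, the $i$th half-width of $R_j$ is then at most $\ell^{m+6}N^{-h_i(z_i+\delta)}$, whereas $\|x_i-x_i'\|\ge N^{-h_iz_i}$. So the variables $\widetilde X_c(x)$ for all $c$, together with $\widetilde X_c(x')$ for $c\not\le z^+$, are independent. If both points are good, then

$$\int\xi_x^2+\int_{\Delta\setminus\Delta_{z^+}}\xi_{x'}^2\ge2H-\int_{\Delta_{z^+}}\beta^2-C\eta=2H-h\cdot z^++D(z^+)-C\eta.$$

The chi-square bound (9) applies to this sum. Multiplying by the number of pairs and using the uniform continuity of $D$ proves (11).

*First order.* By (8), (10) and Lemma 3(3), $M/(2\ell)\le\kappa+C\delta+o_P(1)$.

For the reverse bound, average $\beta$ over each cell. For small $\delta$, this step function lies within $\eta/2$ of $\beta$, and its squared norm is at most $H$. The Gaussian density of $\xi_x$ therefore gives $\mathbb P(x\text{ is good})\ge N^{-H-o(1)}$. Hence $\mathbb EG\ge N^{-o(1)}$, while (11) gives $\mathbb EG^2\le N^{C\eta}$. By the Cauchy–Schwarz inequality, $\mathbb P(G>0)\ge N^{-C\eta}$.

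On $\{G>0\}$, the variable $M'=\max_\Gamma|2\ell\int\xi_x|$ is at least $2\ell(\kappa-\eta)$. Gaussian concentration gives $\mathbb P(|M'-\mathbb EM'|>t)\le2e^{-t^2/(5\ell)}$. It follows that $\mathbb EM'\ge2\ell(\kappa-C\sqrt\eta)$ and that $M'=\mathbb EM'+o_P(\ell)$.

Since $M$ does not depend on $\eta$ or $\delta$, (8) now gives $M/(2\ell)\to\kappa$ in probability. Apply (10) and Lemma 3(3) once more. With probability tending to one, every $x$ with $\pm\widetilde X(x)=M$ satisfies $\|\pm\xi_x-\beta\|_2<\eta$, with the same sign.

### 6.3. Poisson approximation

Independently of $\eta$, fix dyadic rational vectors $z^1<z^0<z^*$ with $F(z^1)>0$. Take $\delta$ small enough that $z^1$ is a lattice point.

Partition the torus into $n$ congruent dyadic boxes $Q$ with sides of order $N^{-h_iz_i^0}$. The *core* $Q^\circ$ is the concentric box shrunk by the factor $1-1/\ell$. Define

$$A_Q^\pm(u,\eta)=\{\exists x\in Q^\circ\cap\Gamma:\ \pm\widetilde X(x)>u,\ \|\pm\xi_x-\beta\|_2<\eta\}.$$

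Let $I_Q$ be the indicator of $A_Q^+\cup A_Q^-$, and put $\mu(u,\eta)=\sum_Q\mathbb EI_Q$. We claim that, for all sufficiently small $\eta$,

$$\sup_u\big|\mathbb P(M\le u)-e^{-\mu(u,\eta)}\big|\to0.\tag{12}$$

By stationarity, a maximiser of $|\widetilde X|$, chosen at random among ties, is uniform on $\Gamma$. It therefore lies in a core with probability tending to one. With Section 6.2, this gives $\mathbb P(M\le u)=\mathbb P(\sum I_Q=0)+o(1)$, uniformly in $u$.

Call $Q$ and $Q'$ *neighbours* if $Q+R_j$ meets $Q'+R_j$ for some $j$ with $|d(j)|\ge1/2$. Then $I_Q$ is independent of the family of all indicators of non-neighbours. The Chen–Stein bound [1, Theorem 1] states that

$$\Big|\mathbb P\Big(\sum I_Q=0\Big)-e^{-\mu}\Big|\le\sum_{Q,Q'}\mathbb EI_Q\,\mathbb EI_{Q'}+\sum_{Q\ne Q'}\mathbb E[I_QI_{Q'}],$$

where both sums run over ordered pairs of neighbours.

Put $\zeta=\frac12\min\{z_1^0,\dots,z_m^0,1/(2m)\}$. Every retained block has some $d_i(j)\ge1/(2m)$. Consequently, points of neighbouring boxes have $\max_iz_i(x,x')\ge\zeta$ for large $N$. The first sum is therefore at most $C\mu^2N^{-\zeta\min_ih_i}$. This tends to zero for small $\eta$, because $\mu\le\mathbb EG\le N^{C\eta}$.

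Points in the cores of distinct boxes have $z_i(x,x')\le z_i^0+o(1)$ for some $i$. So the pairs contributing to the second sum have overlap in

$$\mathcal K=\{z:\max_iz_i\ge\zeta,\ \ z_i\le(z_i^0+z_i^*)/2\text{ for some }i\}.$$

By Lemma 3(2), $D$ has no zero in this compact set. By (11), the second sum tends to zero for small $\eta$. Neither estimate depends on $u$, which proves (12).

### 6.4. Identification of the limit

Fix a box $Q$ with centre $x_Q$. Put

$$V(x)=\sum_{c\le z^1}\widetilde X_c(x)=2\ell\int_{\Delta_{z^1}}\xi_x,\qquad v=\operatorname{Var}V(x)=2\ell(F(z^1)+o(1)).$$

Since $z^1<z^0$, the frequencies in these cells satisfy $|\omega\cdot(x-x_Q)|\le N^{-c_0}$ on $Q$. With Lemma 2, this gives $\mathbb E(V(x)-V(x_Q))^2\le C\ell^{-6}$ there. Thus $|V(x)-V(x_Q)|\le1$ on $Q\cap\Gamma$ with overwhelming probability.

By Lemma 3(2), $\beta=\beta_*$ on $\Delta_{z^1}$. Outside the exceptional event just described, $A_Q^\pm(u,2\eta)$ therefore implies

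$$|V(x_Q)/v\mp\beta_*|\le C\eta.$$

In particular the two signs exclude each other there, so $\mu(u,\eta)=2n\mathbb P(A_Q^+(u,\eta))+o(1)$. The same holds with $2\eta$ in place of $\eta$.

Fix $s\in\mathbb R$ and change measure by the density $\exp(sV(x_Q)/v-s^2/(2v))$. This adds $s\operatorname{Cov}(V(x),V(x_Q))/v=s+o(1)$ to $\widetilde X(x)$, uniformly on $Q$. It moves each profile by $O(1/\ell)$. So the new probability of $A_Q^+(u+s-\eta,2\eta)$ is at least the original probability of $A_Q^+(u,\eta)$.

Bound the density on the former event, and handle the exceptional event by the Cauchy–Schwarz inequality. The result is

$$\mu(u,\eta)\le\theta\,\mu(u+s-\eta,2\eta)+o(1),\qquad\theta=e^{\beta_*s+C\eta|s|}.$$

Applying (12) with both $\eta$ and $2\eta$ gives, uniformly in $u$,

$$\mathbb P(M\le u)\ge\mathbb P(M\le u+s-\eta)^\theta-o(1).\tag{13}$$

The law of $M$ has no atoms, so we may choose $u_N$ with $\mathbb P(M\le u_N)=e^{-1}$. Use (13) first with $(u,s)=(u_N,t+\eta)$ and then with $(u,s)=(u_N+t,\eta-t)$. Letting $N\to\infty$ and then $\eta\to0$, these give the upper and the lower bound in

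$$\mathbb P(M\le u_N+t)\to\exp(-e^{-\beta_*t}).$$

By Section 6.2, $u_N\sim2\kappa\ell$. By Section 6.1, the same limit holds for $\sqrt{2\ell}\,M_N$, and hence $\sqrt{2\ell}\,b_N-u_N\to0$. This proves Theorem 1. $\square$

### 6.5. Proof of Theorem 2

By Proposition 1(1) and Lemma 3(1), $\beta\equiv\sqrt H$. Since $F(z)=(z_1+z_2-1)_+$, it follows that $z^*=\mathbf1$. Take $z^0=(1-\vartheta)\mathbf1$ with $\vartheta H<\min_ih_i$, and let $u=2\sqrt H\,\ell+O(\log\ell)$.

The profile condition can be dropped from $\mu(u,\eta)$ at a cost $o(1)$. Indeed, conditionally on a value of $\widetilde X(x)$ in $[u,u+\eta\ell]$, the profile has mean within $\eta/2+o(1)$ of $\beta$ and Gaussian fluctuations of order $\ell^{-1/2}$. It fails the condition with conditional probability at most $N^{-c_0}$. Moreover, $\widetilde X(x)$ exceeds $u$ with probability $N^{-H+o(1)}$, and exceeds $u+\eta\ell$ with probability at most $N^{-H-c_0}$. Summing over $\Gamma$ gives the assertion.

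Section 6.1 allows us to replace $\widetilde X$ on the grid by $X$ on the torus, shifting $u$ by $o(1)$. By (12), it then suffices to prove

$$\mathbb P\big(\max_{Q^\circ}X>u\big)\sim\mathcal H_1\mathcal H_2\,N^H\operatorname{vol}(Q)\,\mathbb P(X(0)>u).\tag{14}$$

This is because, for the stated $b_N$ and $u=\sqrt{2\ell}\,b_N+t/\sqrt H$, the quantity $2\mathcal H_1\mathcal H_2N^H\mathbb P(X(0)>u)$ tends to $e^{-t}$.

*Local covariance.* For $y\ge1$ we have $S_i(y)=2h_iy+O(y^{1-h_i})$. Hence $\sigma_N^2=4h_1h_2N(\ell+O(1))$. For $\langle k\rangle^{a_1}\le N$,

$$\sum_{\omega_2}v_{(k,\omega_2)}=\frac{2\ell}{\sigma_N^2}\langle k\rangle^{2\nu_1}S_2(N\langle k\rangle^{-a_1})=\frac{1+O(1/\ell)+O((\langle k\rangle^{a_1}/N)^{h_2})}{h_1\langle k\rangle},\tag{15}$$

and the other marginal is symmetric.

Use the coordinates $\tau_i=N^{h_i}x_i$ and put

$$\gamma_N(\tau)=\tfrac12\mathbb E(X(\tau)-X(0))^2=\sum_\omega v_\omega(1-\cos2\pi\omega_1x_1\cos2\pi\omega_2x_2).$$

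Replace the last factor by $(1-\cos2\pi\omega_1x_1)+(1-\cos2\pi\omega_2x_2)$. Since $|\omega_1\omega_2|\le N^{\max h_i}$, the error is at most $C\ell(N^{\max h_i}x_1x_2)^2$, which is $o(1)$ on $Q-Q$. By (15) and Riemann summation, $\gamma_N(\tau)\to\gamma_1(\tau_1)+\gamma_2(\tau_2)$. Formula (15) also gives $\gamma_N(\tau)\le C(\tau_1^2+\tau_2^2)$ and, on $Q-Q$,

$$\gamma_N(\tau)=\frac2{h_1}\log_+|\tau_1|+\frac2{h_2}\log_+|\tau_2|+O(1).$$

*The conditioned field.* Given $X(0)=u+y$, the increment $X(\tau)-X(0)$ has the law of the unconditioned field

$$X(\tau)-X(0)-\gamma_N(\tau)\frac{u+y-X(0)}{2\ell}.\tag{16}$$

For fixed $y$, this converges in law, locally uniformly, to $W(\tau)/\sqrt H$, where $W(\tau)=W_1(\tau_1)+W_2(\tau_2)$.

To control distant points, let $s\in\mathbb N^2$ and let $E_s$ be the part of $Q-Q$ where $\lfloor\log_+|\tau_i|\rfloor=s_i$ for both $i$. There $\gamma_N=L_s+O(1)$, with $L_s=2s_1/h_1+2s_2/h_2$. Split $X$ into the frequencies with $|\omega_i|\le N^{h_i}e^{-s_i}$ for both $i$, and the remainder.

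By (15), increments of the first part have variance at most $C\sum_ie^{-2s_i}(\tau_i-\tau_i')^2$. Its expected oscillation on $\{|\tau_i|\le e^{s_i+1}\}$ is therefore $O(1)$. The remainder has variance at most $L_s+O(1)$, and expected oscillation $O(1)$ on each of the $O(e^{|s|})$ unit squares in this rectangle. The Gaussian maximal inequality gives

$$\mathbb E\sup_{E_s}(X-X(0))\le\sqrt{2|s|L_s}+O(1)\le\sqrt{\max_ih_i}\;L_s+O(1).$$

Now $\max_ih_i<H$, and the increments have variance $2L_s+O(1)$ on $E_s$. By Gaussian concentration, the probability that $|X(0)|\le\ell^{2/3}$ and (16) exceeds $-c_0|s|$ somewhere on $E_s$ is at most $Ce^{-c_0|s|}$. This bound is summable in $s$. Hence the maximiser of (16) over any rectangle in $Q-Q$ containing $0$ is tight, and $W\to-\infty$ at infinity almost surely.

A continuous Gaussian process on a $\sigma$-compact space with nondegenerate increments almost surely has at most one maximiser [13, Lemma 2.6]. The maximiser of $W_i$ is almost surely not an integer, since $W_i$ is smooth with nondegenerate derivative.

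*Summation.* Up to a negligible boundary layer, tile $Q^\circ$ by unit squares. Sum over the square that contains the maximiser of $X$, and condition on the value $u+y$ at its lower corner.

The density of this value, divided by $\mathbb P(X(0)>u)$, tends to $\sqrt He^{-\sqrt Hy}$ and is at most $Ce^{-uy/(2\ell)}$. For $y<0$, the conditional probability of exceeding $u$ in the square is at most $Ce^{-c_0y^2}$. So every square contributes $O(\mathbb P(X(0)>u))$.

For squares whose distance to the boundary tends to infinity, dominated convergence shows that the contribution divided by $\mathbb P(X(0)>u)$ tends to

$$\int_{\mathbb R}\sqrt He^{-\sqrt Hy}\,\mathbb P\big(\max W>-\sqrt Hy,\ \arg\max W\in[0,1]^2\big)\,dy=\mathcal H_1\mathcal H_2<\infty.$$

Conditioning at a fixed integer offset from the corner gives the same limit. Thus $\mathbb E[e^{\max W};\arg\max W\in k+[0,1]^2]$ does not depend on $k\in\mathbb Z^2$. These expectations cannot all vanish, so $\mathcal H_1\mathcal H_2>0$. This proves (14). $\square$

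### 6.6. Proofs of Proposition 1 and Corollary 1

*Part 1.* For $m=2$ we have $HF(z)=H(z_1+z_2-1)_+\le h\cdot z$, with equality at $z=\mathbf1$. Hence $\lambda_*=H$, $\Phi(\lambda)=\lambda\wedge H$ and $\kappa=\sqrt H$.

*Part 2.* At $z=(1-e,1,\dots,1)$ the ratio in (2) is $(H-h_1e)/(1-e^{m-1})$. For $m\ge3$ and small $e$ this is less than $H$, so $\lambda_*<H$. By Lemma 3, $\beta$ is then not constant, and $\beta_*<\int\beta<\|\beta\|_2$.

*Part 3.* For $m=3$ and $|z|\ge1$, inclusion–exclusion gives

$$1-F(z)=\sum_i(1-z_i)^2-\sum_{i<k}(1-z_i-z_k)_+^2.$$

A nonzero minimiser in the definition of $\Phi(\lambda)$ has $F(z)>0$. It cannot have $z_i+z_k<1$, since the objective would then be strictly concave under equal changes of $z_i$ and $z_k$. With $S=\sum_ih_i^2$, minimising the remaining quadratic gives $\Phi(\lambda)\ge\min\{\lambda,H-S/(4\lambda)\}$.

Let $\lambda_0$ be the larger root of $\lambda=H-S/(4\lambda)$. For $\lambda\ge\lambda_0$ the lower bound equals $H-S/(4\lambda)$, and it is attained at $z_i=1-h_i/(2\lambda)$. Since $\Phi(\lambda)=\lambda$ exactly when $\lambda\le\lambda_*$, we get $\lambda_*=\lambda_0$. Integration, with $S=4\lambda_*(H-\lambda_*)$, gives $\kappa$.

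*Part 4.* The largest minimiser in the proof of Lemma 3 is invariant under permutations. So, with $U$ uniform on $\Delta$,

$$\Phi(\lambda)=\min_{0\le t\le1}\{mh_1t+\lambda\,\mathbb P(\max_iU_i>t)\}.$$

Writing $U$ as normalised independent exponential variables shows that $m\max_iU_i/\log m\to1$ in probability. Therefore $\Phi(\lambda h_1\log m)/(h_1\log m)\to\lambda\wedge1$. This ratio is at most $\lambda$. For $\lambda\ge1$ it is also at most $3+2\log_2\lambda$, because $\mathbb P(\max_iU_i>t)\le me^{-(m-1)t}$. Dominated convergence in (2) finishes the proof. $\square$

*Corollary 1.* The multiplier $\prod_iq_{j_i}(\omega_i)$ has a kernel bounded in $L^1$, uniformly in $j$. It annihilates every wavelet level that differs from $j$ by more than one in some coordinate. It therefore maps $f\in\mathcal C^s(L)$ to a function bounded by $CL2^{-s\cdot j}$.

Summing over $a\cdot j>\log_2N$ gives $\|\mathbb E\widehat f_N-f\|_\infty\le CLN^{-\rho}\ell^{m-1}$. By Lemma 1 and the condition on $N$, this is $o(\varepsilon\sigma_N/\sqrt\ell)$. Now apply Theorem 1. $\square$

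### 6.7. Auxiliary results

**Lemma 1.** *Let $\sigma_{N,j}^2=\sum_{\omega\in\Omega_j}w_\omega^2|g_\omega|^{-2}$. Then $\sigma_N^2\asymp N\ell^{m-1}$. The probability measure with mass $\sigma_{N,j}^2/\sigma_N^2$ at $d(j)$ converges weakly to the uniform law on $\Delta$.*

*Proof.* Put $r_j=a\cdot j-\log_2N$. By (4), $\sigma_{N,j}^2\le CN2^{r_j}\mathbb 1\{r_j\le C\}$, with a matching lower bound when $r_j\le-C$. This gives the order of $\sigma_N^2$. It also shows that $|d(j)|\to1$ in measure, and that blocks with $\min_ij_i\le\sqrt\ell$ have vanishing total mass.

For the other blocks, Assumption A and Riemann summation give $\sigma_{N,j}^2=N2^{r_j}(\Theta(r_j)+o(1))$, where

$$\Theta(r)=c_0\int_{1\le|t_i|\le2}w(r,t)^2\prod_i|t_i|^{2\nu_i}\,dt.$$

For the Fourier estimator, $w(r,t)=\mathbb 1\{2^r\prod_i|t_i|^{a_i}\le1\}$. For the wavelet estimator, $w(r,t)=\sum_{k\in\mathbb Z^m:\,a\cdot k\le-r}\prod_i|\widehat\psi(2^{-k_i}t_i)|^2$. The error is uniform, because $w(r,t)$ is bounded and monotone in each $|t_i|$. The function $\Theta$ is nonincreasing.

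Summing $2^{r_j}\Theta(r_j)$ over $j_m\in\mathbb Z$ gives an $a_m$-periodic function of $\sum_{i<m}a_ij_i-\log_2N$. This function has bounded variation over a period and is bounded away from zero.

Average it over a cube of indices $(j_1,\dots,j_{m-1})$. As the side of the cube grows, the average approaches a value independent of the cube's position, uniformly in that position and in $N$. This follows from periodicity if all $a_i/a_m$ are rational, and from Weyl's equidistribution theorem otherwise. Hence $(d_1(j),\dots,d_{m-1}(j))$ is asymptotically uniform on the projection of $\Delta$. $\square$

**Lemma 2.** *We have $\sum_j\mathbb E(X_j(x)-\widetilde X_j(x))^2\le C\ell^{-6}$.*

*Proof.* By Lemma 1, $v_\omega\le C2^{a\cdot j-|j|}/N$ on $\Omega_j$. A block with $|d(j)|<1/2$ therefore contributes at most $CN^{-1/2}$.

For any block, at most $C2^{|j|-j_i}$ lattice lines parallel to axis $i$ meet $\Omega_j$. On each line, the Fourier coefficients of $K_j$ have supremum and total variation at most $C2^{-|j|/2}$, by the monotonicity of $w$ and $|g|$. Parseval's identity gives, for integers $k\ge1$,

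$$\int K_j(t)^2(1-\cos2\pi kt_i)\,dt\le Ck2^{-j_i}.$$

Let $0<r\le1/2$. When $\|t_i\|\ge r$, the average of $1-\cos2\pi kt_i$ over $1\le k\le\lceil1/r\rceil$ is at least $1/2$. Hence $\int_{\|t_i\|>r}K_j^2\le C2^{-j_i}/r$, and this is trivial for $r>1/2$. Take $r=\ell^{m+6}2^{-j_i}$ and sum over $i$ and the $O(\ell^m)$ blocks. $\square$

**Lemma 3.** *There is a function $\beta\ge\beta_*$ on $\Delta$ with the following properties.*

1. *We have $\int\beta=\kappa$ and $\int\beta^2=H$. The function $D(z)=h\cdot z-\int_{\Delta_z}\beta^2$ is continuous and nonnegative.*
2. *The zeros of $D$ other than the origin have a least element $z^*$. It satisfies $F(z^*)>0$, and $\beta=\beta_*$ on $\Delta_{z^*}$.*
3. *Suppose that $\int_{\Delta_z}\xi^2\le h\cdot z+\gamma$ for all $z$. Then $\int\xi\le\kappa+\gamma/(2\beta_*)$. If also $\int\xi\ge\kappa-\gamma$, then $\|\xi-\beta\|_2\to0$ as $\gamma\to0$, uniformly in $\xi$.*

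*Proof.* The construction is a continuous version of the chain in [7], and uses the lattice argument of Topkis [18]. Put $\Psi_\lambda(z)=h\cdot z-\lambda F(z)$. Since $F$ is a distribution function, $\Psi_\lambda$ is submodular:

$$\Psi_\lambda(z\vee z')+\Psi_\lambda(z\wedge z')\le\Psi_\lambda(z)+\Psi_\lambda(z').$$

Its minimisers form a compact set closed under $\vee$, so there is a largest one, $z_\lambda$.

Let $z$ minimise $\Psi_\lambda$ over a box $[0,y]$. Let $\lambda'\ge\lambda$ and $z'=z_{\lambda'}$. Then

$$\Psi_{\lambda'}(z\vee z')-\Psi_{\lambda'}(z')\le\Psi_{\lambda'}(z)-\Psi_{\lambda'}(z\wedge z')\le\Psi_\lambda(z)-\Psi_\lambda(z\wedge z')\le0,$$

so $z\le z_{\lambda'}$. In particular $z_\lambda$ is nondecreasing. It is right-continuous, because limits of minimisers are minimisers. Define $\beta(t)^2=\inf\{\lambda:t\le z_\lambda\}$, so that $\{\beta^2\le\lambda\}=\Delta_{z_\lambda}$. For $\lambda<\lambda_*$ we have $z_\lambda=0$, and hence $\beta\ge\beta_*$.

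*Part 1.* The function $\Phi_y(\lambda)=\min_{z\le y}\{h\cdot z+\lambda(F(y)-F(z))\}$ is concave, vanishes at $0$, and is at most $h\cdot y$. Its derivative is almost everywhere $F(y)-F(z)$, where $z$ is a minimiser. We have just seen that $z\le y\wedge z_\lambda$. Thus

$$\int_{\Delta_y}\beta^2=\int_0^\infty\big(F(y)-F(y\wedge z_\lambda)\big)\,d\lambda\le\int_0^\infty\Phi_y'(\lambda)\,d\lambda\le h\cdot y.$$

So $D\ge0$, and $D$ is continuous by dominated convergence.

For $y=\mathbf1$, the derivative is $\Phi'(\lambda)=1-F(z_\lambda)$. Hence $\int\min(\beta^2,\lambda)=\Phi(\lambda)$, which is equivalent to $D(z_\lambda)=0$. As $\lambda\to\infty$ we have $F(z_\lambda)\to1$, so $z_\lambda\to\mathbf1$ and $\int\beta^2=H$. The identity $\beta=\frac14\int_0^\infty\min(\beta^2,\lambda)\lambda^{-3/2}d\lambda$ gives $\int\beta=\kappa$.

*Part 2.* The function $D$ is nonnegative and submodular, so its zero set is closed under $\wedge$. A zero $z\ne0$ has $F(z)>0$, and therefore has all coordinates positive and $|z|>1$. These zeros thus form a compact set closed under $\wedge$, which has a least element $z^*$. One of them is $z_{\lambda_*}$, so $z^*\le z_{\lambda_*}$ and $\beta=\beta_*$ on $\Delta_{z^*}$.

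*Part 3.* Using $1/\beta=\frac12\int_{\beta^2}^\infty\lambda^{-3/2}d\lambda$ and $D(z_\lambda)=0$,

$$\int\frac{\xi^2}\beta=\frac12\int_{\lambda_*}^\infty\Big(\int_{\Delta_{z_\lambda}}\xi^2\Big)\lambda^{-3/2}d\lambda\le\frac12\int_{\lambda_*}^\infty\Big(\int_{\Delta_{z_\lambda}}\beta^2+\gamma\Big)\lambda^{-3/2}d\lambda=\kappa+\frac\gamma{\beta_*}.$$

Consequently

$$0\le\int\frac{(\xi-\beta)^2}\beta\le2\Big(\kappa-\int\xi\Big)+\frac\gamma{\beta_*},$$

which gives the first assertion.

For the second, take any admissible sequence with $\gamma\to0$. The last display shows that $\xi\to\beta$ in measure. Also $\limsup\int\xi^2\le H=\int\beta^2$. Fatou's lemma applied to $2\xi^2+2\beta^2-(\xi-\beta)^2$ gives convergence in $L^2$. $\square$
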